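# The Best Variational Bound for a Submodular Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational method of Du, Hua and Yang for the *submodular maximum coverage problem* (SMCP) replaces a monotone submodular cost by a modular upper bound that is exact at the current solution. Its E step takes this bound from a Nemhauser inequality. We ask how close an E step can come to the best of *all* such bounds. On $n$ elements, both Nemhauser bounds can exceed the best one by a factor $n/4$. We introduce *staircase bounds*, which are always valid and can be sampled with one batch of $O(n\log n)$ value queries in expectation. Their expected ratio to the best bound is at most
$$\frac{\ln n}{2\omega}+O(\ln\ln n)\approx 0.8816\ln n,\qquad\text{where }\omega e^{\omega}=1 .$$
We prove that no algorithm with polynomially many queries improves the leading constant. We also determine the budget slack that an E step needs, and give a deterministic approximate membership test for the superdifferential.

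## 1 Introduction

Modular upper bounds that touch a submodular function at one set are used in image segmentation [9], in majorization–minimization algorithms [8], and in optimization under submodular budgets [6]. They turn a hard step into a linear one while keeping its outcome safe. For general submodular functions, the bounds in use come from two inequalities of Nemhauser, Wolsey and Fisher [12].

Du, Hua and Yang [3] treat the choice of the bound as an optimization problem in its own right. Their E step tunes a parameter of the first Nemhauser inequality to reduce the divergence between the bound and the cost at a candidate solution. Their M step then optimizes under that bound. They remark that neither Nemhauser inequality is guaranteed to be the better one. This suggests a broader question: if the E step may use any modular upper bound that is exact at the current solution, how nearly can it find the best one?

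We answer this question, including the leading constant. A Nemhauser bound reaches the candidate with a single turn, through the intersection or the union of the two sets. We instead alternate between deletions and insertions on geometrically growing scales, and collect marginal gains at every turn. With random scales, this comes within a factor $(1+o(1))\ln n/(2\omega)$ of the best bound, even when only a distribution over candidates is given. A planted construction shows that the factor is optimal. The same construction shows that a candidate which the best bound certifies under a budget $b$ may need a budget of $(2-o(1))b$ under every efficiently computable bound, while $2b$ always suffices.

## 2 Problem Definition

### 2.1 Formulation

Let $f,g:2^{[n]}\to\mathbb R$ be monotone submodular functions with $f(\emptyset)=g(\emptyset)=0$, given by value oracles. SMCP asks for $\max g(Z)$ subject to $f(Z)\le b$. We write $f(T|Z)=f(Z\cup T)-f(Z)$, and $c(Z)=\sum_{j\in Z}c_j$ for a vector $c$.

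Fix the current solution $X$ and let $\bar X=[n]\setminus X$. Throughout, $S\subseteq X$ and $T\subseteq\bar X$, and $X[S,T]=(X\setminus S)\cup T$. A modular function that is exact at $X$ has the form
$$m(X[S,T])=f(X)-p(S)+q(T).\tag{1}$$
We call $m$ a *tangent bound* if $m\ge f$ on all sets. Testing the $n$ neighbours of $X$ gives the necessary conditions
$$p_j\le f(j|X\setminus j)\quad(j\in X),\qquad q_j\ge f(j|X)\ge0\quad(j\in\bar X).\tag{2}$$

The *candidate* $Y$ is a fixed or random set, described by $\lambda_j=\Pr[j\in X\triangle Y]$. Define
$$m(\lambda)=\mathbb E_Y\,m(Y)=f(X)-\sum_{j\in X}\lambda_jp_j+\sum_{j\in\bar X}\lambda_jq_j,\qquad \tau=\min_{m\text{ tangent}}m(\lambda).$$
This linear program is feasible (Section 3.1) and bounded below by $0$, so the minimum is attained. A minimizer also minimizes the expected divergence $\mathbb E[m(Y)-f(Y)]$, so it is the ideal E step. We measure an E step by $m(\lambda)/\tau$, because $m(Y)$ is what the M step compares with the budget.

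### 2.2 Related Problems

The slopes of the tangent bounds form the *superdifferential* of $f$ at $X$. The closest earlier work is its study by Iyer and Bilmes [7]. They show that membership is NP-hard. They give outer relaxations, and inner ones generated by three supergradients that weaken the Nemhauser bounds. They also note an exact description for $M^\natural$-concave functions. To our knowledge, no sublinear approximation ratio for $\tau$ was known for general monotone submodular $f$. The Nemhauser divergence is due to the same authors [5].

Choosing the strongest tight cut at a reference point is the principle of Magnanti and Wong [11] in Benders decomposition. Ahmed and Atamtürk [1] strengthen the Nemhauser cuts by lifting when $f$ is a concave function of a modular function. If exactness at $X$ is not required, a result of Calinescu, Chekuri, Pál and Vondrák [2] shows that some bound $f(K)+\sum_{j\in Z}f(j|K)$ is within $e/(e-1)$ of the best. The logarithm in our results therefore comes from exactness.

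We borrow three techniques: exponential clocks [2], randomized geometric scales as in online search [10], and query lower bounds from a hidden random set [13].

## 3 Variational Bounds

### 3.1 Nemhauser Bounds

For a fixed set $Y$, let $\Theta=X\cap Y$ and $\Psi=X\cup Y$. The two upper bounds on $f(Y)$ from [12] are
$$\widehat f_\Theta=f(X)-\sum_{j\in X\setminus Y}f(j|X\setminus j)+\sum_{j\in Y\setminus X}f(j|\Theta),$$
$$\widehat f_\Psi=f(X)-\sum_{j\in X\setminus Y}f(j|\Psi\setminus j)+\sum_{j\in Y\setminus X}f(j|X).$$
Each is the value at $Y$ of a tangent bound: use the displayed slopes on $X\triangle Y$, and charge $f([n])$ for changing any other element.

The simplest tangent bound is $m^+(X[S,T])=f(X)+\sum_{j\in T}f(j|X)$. Since $\sum_{j\in X}f(j|X\setminus j)\le f(X)$, conditions (2) give $\tau\ge\sum_{j\in\bar X}\lambda_jf(j|X)$. Hence
$$m^+(\lambda)\le\tau+f(X).\tag{3}$$

### 3.2 The Exchange Function

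Define
$$\psi(S,T)=f(X[S,T])-f(X\setminus S)=f(T|X\setminus S).$$
This function is nonnegative and nondecreasing in both arguments. By submodularity it has *increasing differences*: the gain from enlarging one argument does not fall when the other is enlarged.

A *base* is a vector $z\in\mathbb R^X$ with $z(K)\le f(K)$ for all $K\subseteq X$ and $z(X)=f(X)$. The marginal gains along any ordering of $X$ form a base that is tight on every prefix [4]. If a base is tight on $K$, then $z_j\ge f(j|K\setminus j)\ge0$ for $j\in K$.

Let $m$ satisfy (1) and (2), and let $z$ be a base. The *prices* of $(m,z)$ are $c_j=z_j-p_j$ on $X$ and $c_j=q_j$ on $\bar X$. They are nonnegative. From $z(S)\le f(X)$ we get
$$c(S\cup T)\le m(X[S,T]),\qquad\text{and so}\qquad\sum_j\lambda_jc_j\le m(\lambda).\tag{4}$$
From $f(X\setminus S)\ge f(X)-z(S)$ we get
$$\psi(S,T)\le c(S\cup T)\qquad\text{whenever }f(X[S,T])\le m(X[S,T]).\tag{5}$$

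### 3.3 Staircase Bounds

Label the integers alternately as *valleys* and *peaks*. A *staircase* is a sequence $(A_i)_{i\in\mathbb Z}$ with $A_i\subseteq A_{i+2}$, where $A_i\subseteq X$ at valleys and $A_i\subseteq\bar X$ at peaks. Its $i$-th *corner* $(S_i,T_i)$ is $(A_i,A_{i-1})$ at a valley and $(A_{i-1},A_i)$ at a peak. Put $W_i=X[S_i,T_i]$ and $J=\bigcup_iA_i$.

The sets $X\setminus S_i$ form a chain, so we can take a base $z$ that is tight on all of them. The *charge* to element $j$ at corner $i$ is
$$\chi_i(j)=\begin{cases}f(j|W_i)&\text{if $i$ is a valley and }j\in\bar X\setminus T_i,\\ z_j-f(j|W_i\setminus j)&\text{if $i$ is a peak and }j\in X\setminus S_i,\\0&\text{otherwise.}\end{cases}$$
Charges are nonnegative, because $z$ is tight on $X\setminus S_i\subseteq W_i$.

Give each $j\in J$ an arbitrary *start index* $i(j)$, and set
$$\gamma_j=\psi(S_{i(j)},T_{i(j)})+\sum_{i\ge i(j)}\chi_i(j).$$
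We call the first term the *entry fee*. The sum has finitely many nonzero terms. For $j\notin J$, set $\gamma_j=f([n])$. The *staircase bound* is
$$m(X[S,T])=f(X)-\sum_{j\in S}f(j|X\setminus j)+\gamma(S\cup T).\tag{6}$$
Starting every element at the valley $(X\setminus Y,\emptyset)$ and ending at the peak $(X\setminus Y,Y\setminus X)$ recovers $\widehat f_\Theta$.

## 4 Variational Optimization

### 4.1 E Step: Sample a Staircase

Let $\omega=0.5671\ldots$ solve $\omega=\ln(1/\omega)$. Put $\beta=1/(4+\ln n)$ and $\rho=\beta^2/n$.

**Algorithm 1 (staircase E step).**

1. For each $j$ with $\lambda_j>0$, draw an independent exponential variable $e_j$ of mean $1$. Define the release time $r_j=\rho/\lambda_j$ and the arrival time $a_j=(\rho+e_j)/\lambda_j$. For all other $j$, set $r_j=a_j=\infty$.
2. Let $S(x)=\{j\in X:a_j\le x\}$ and $T(x)=\{j\in\bar X:a_j\le x\}$. Let $z$ be the base that orders $X$ by decreasing arrival time.
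3. Independently, draw scales $\dots<x_0<x_1<\dots$ such that $(\ln x_i)$ is a stationary renewal process. Its gap law is that of $\ln(1/U)$, with $U$ uniform on $[\beta,\omega]$. A fair coin decides which parity gives the valleys.
4. Set $A_i=S(x_i)$ at valleys and $A_i=T(x_i)$ at peaks. Let $i(j)$ be the least $i$ with $x_{i-1}\ge r_j$. Return (6).

In step 3, the gap containing $0$ is size-biased and placed uniformly, and the other gaps are independent. Only finitely many scales are needed.

All queries are determined before any answer is seen. Element $j$ is charged at no more than $1+\ln(a_j/r_j)/\omega$ corners, so the expected number of queries is $O(n\log n)$. It is $O(n^2)$ in the worst case, because a staircase has at most $n+1$ distinct corners.

### 4.2 M Step: Update the Solution

As in [3, 6], let $\widehat g$ be the modular lower bound on $g$ given by an ordering that begins with $X$, so that $\widehat g(X)=g(X)$. The M step applies any knapsack routine to $\max\{\widehat g(Z):m(Z)\le b\}$, and keeps $X$ if it finds nothing better. The candidate passed to the E step may be the tentative set computed in [3], or a distribution over several proposals.

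## 5 Theoretical Analysis

We first show that the random choices never affect feasibility.

**Proposition 1 (Validity).** *Every staircase bound is a tangent bound.*

*Proof.* Submodularity gives $f(X\setminus S)\le f(X)-\sum_{j\in S}f(j|X\setminus j)$, so it suffices to prove $\psi(S,T)\le\gamma(S\cup T)$. This is clear unless $\emptyset\ne S\cup T\subseteq J$. In that case, define
$$\Delta_i=\psi(S_i\cup S,T_i\cup T)-\psi(S_i,T_i),$$
which vanishes for large $i$. We claim that
$$\Delta_i\le\chi_i(S\cup T)+\Delta_{i+1}.\tag{7}$$

At a valley, $S_{i+1}=S_i$ and $T_{i+1}\supseteq T_i$. Write
$$\Delta_i=\big[\psi(S_i,T_i\cup T)-\psi(S_i,T_i)\big]+\big[\psi(S_i\cup S,T_i\cup T)-\psi(S_i,T_i\cup T)\big].$$
The first bracket equals $f(T|W_i)\le\chi_i(T)$. By increasing differences and then monotonicity, the second is at most
$$\psi(S_i\cup S,T_{i+1}\cup T)-\psi(S_i,T_{i+1}\cup T)\le\Delta_{i+1}.$$

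At a peak, exchange the roles of the two arguments. The second bracket is bounded in the same way. With $K=X\setminus S_i$ and $P=S\setminus S_i$, the first bracket is
$$\big[f(K)-f(K\setminus P)\big]-\big[f(W_i)-f(W_i\setminus P)\big]\le z(P)-\sum_{j\in P}f(j|W_i\setminus j)=\chi_i(S),$$
where we used that $z$ is tight on $K$. This proves (7).

Let $i^*$ be the largest start index in $S\cup T$. Monotonicity and (7) give
$$\psi(S,T)\le\psi(S_{i^*},T_{i^*})+\Delta_{i^*}\le\psi(S_{i^*},T_{i^*})+\sum_{i\ge i^*}\chi_i(S\cup T)\le\gamma(S\cup T).\qquad\square$$

Thus, if $f(X)\le b$, the M step returns a set $X'$ with $f(X')\le m(X')\le b$ and $g(X')\ge\widehat g(X')\ge g(X)$. We next compare Algorithm 1 with the ideal E step.

**Theorem 2 (Approximation Ratio).** *For all $f$, $X$ and $\lambda$, the output of Algorithm 1 satisfies*
$$\mathbb E\,m(\lambda)\le\Big(\frac{\ln n}{2\omega}+O(\ln\ln n)\Big)\tau .$$

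*Proof.* Let $m^*$ be an optimal tangent bound, with slopes $p,q$. The mean $\mathbb Ez$ is a base. Let $c$ be the prices of $(m^*,\mathbb Ez)$, and put
$$C_1=\sum_{j\in X}\lambda_jc_j,\qquad C_2=\sum_{j\in\bar X}\lambda_jc_j .$$
By (4), $C_1+C_2\le\tau$. By (2), the terms of (6) other than $\gamma$ contribute at most $\tau$ to $m(\lambda)$. It remains to bound $\mathbb E\sum_{j\in J}\lambda_j\gamma_j$.

*Entry fees.* Since $x_{i(j)-2}<r_j$, we have $x_{i(j)}\le r_j/\beta^2=1/(n\lambda_j)$. Also $\Pr[a_l\le x]\le\lambda_lx$ for every $l$. By (5) and monotonicity of $\psi$, the expected fee of $j$ is at most $\tau/(n\lambda_j)$. So all fees together contribute at most $\tau$.

*Three formulas.* For nonnegative $\varphi$, Campbell's formula for a stationary renewal process gives
$$\mathbb E\sum_{i\text{ valley}}\varphi(x_{i-1},x_i)=\frac1{2\nu}\int_0^\infty\frac{dx}{x^2}\int_{\beta x}^{\omega x}\varphi(y,x)\,dy,\tag{8}$$
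and the same holds for peaks. Here the mean gap is $\nu/(\omega-\beta)$, with
$$\nu=\int_\beta^\omega\ln(1/u)\,du=\omega(1+\omega)-O\Big(\frac{\ln\ln n}{\ln n}\Big).$$
We will enlarge the inner range of integration to $[0,\omega x]$.

Let $I_j(y)$ indicate the event $r_j\le y<a_j$. Element $j$ arrives at rate $\lambda_jI_j(y)$. Hence, for every set function $G$,
$$\mathbb E\,G(T(u))-G(\emptyset)=\int_0^u\mathbb E\sum_{j\in\bar X}\lambda_jI_j(y)\,G(j|T(y))\,dy.\tag{9}$$
The same holds for $S(\cdot)$. The two processes are independent, so either may be conditioned on when (9) is applied to the other.

Finally, let $\Lambda=1+\ln(1/\rho)$. For $\theta>0$,
$$\int_0^\infty\Pr[a_j\le\theta x]\frac{dx}{x^2}=\theta\lambda_j\,\mathbb E\frac1{\rho+e_j}\le\theta\lambda_j\big(\ln(1+1/\rho)+e^{-1}\big)\le\theta\lambda_j\Lambda.\tag{10}$$

*Valleys.* The expected weighted valley charges are given by (8) with
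$$\varphi(y,x)=\mathbb E\sum_{j\in\bar X}\lambda_jI_j(y)\,f\big(j\,\big|\,X[S(x),T(y)]\big).$$
By (9) and (5),
$$\int_0^{\omega x}\varphi(y,x)\,dy=\mathbb E\,\psi(S(x),T(\omega x))\le\mathbb E\,c(S(x))+\mathbb E\,c(T(\omega x)).$$
By (10), the valleys contribute at most $\Lambda(C_1+\omega C_2)/(2\nu)$.

*Peaks.* Now the relevant function is
$$\varphi(y,x)=\mathbb E\sum_{j\in X}\lambda_jI_j(y)\Big[(z_j-p_j)+\big(p_j-f(j\,|\,X[S(y),T(x)]\setminus j)\big)\Big].$$
It is nonnegative for all $y$, since $z$ is tight on every $X\setminus S(y)$.

The second term in the bracket is the marginal gain of $G(S)=f(X[S,T(x)])+p(S)$. Because $m^*\ge f$, we have $G(S)\le f(X)+q(T(x))$, while $G(\emptyset)\ge f(X)$. By (9), this part of $\varphi$ integrates over $[0,\omega x]$ to at most $\mathbb E\,c(T(x))$. By (10), it contributes at most $\Lambda C_2/(2\nu)$.

For the first term, exchanging the integrals gives
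$$\int_0^\infty\frac{dx}{x^2}\int_0^{\omega x}I_j(y)\,dy=\omega\ln\frac{a_j}{r_j}\le\omega\ln\frac1\rho+\omega\ln\big(1+\max_le_l\big).$$
The sum $\sum_{j\in X}\lambda_j(z_j-p_j)$ has nonnegative terms and mean $C_1$, and by (4) it never exceeds $\tau$. By Jensen's inequality, $\mathbb E\ln(1+\max_le_l)\le\ln(2+\ln n)$. So the first term contributes at most $\omega\Lambda C_1/(2\nu)+O(\ln\ln n)\tau$.

Adding all contributions,
$$\mathbb E\,m(\lambda)\le\frac{(1+\omega)\Lambda}{2\nu}(C_1+C_2)+O(\ln\ln n)\tau .$$
The theorem follows from $\Lambda=\ln n+O(\ln\ln n)$ and the value of $\nu$. $\square$

The next theorem shows that the constant $1/(2\omega)$ cannot be improved.

**Theorem 3 (Optimality).** *For all large $n$ there are a monotone submodular $f_0$ and sets $X,Y$ with*
$$0<\tau\le\frac{f_0(X)}{\alpha_n},\qquad\alpha_n=\frac{\ln n}{2\omega}-O(\ln\ln n),$$
*for which the following holds. Suppose a randomized algorithm makes polynomially many adaptive queries, and on every input returns a tangent bound with probability at least $1-\zeta$. Then, for large $n$, its output on $f_0$ satisfies*
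$$\mathbb E\big[m(Y)\,\mathbf 1\{m\text{ is tangent}\}\big]\ge\Big(1-2\zeta-\frac3{\ln^2n}\Big)f_0(X).$$

The proof is in the Appendix. It places no limit on running time. Together, the two theorems determine what an E step can promise under a budget.

**Corollary 4 (Budget Thresholds).** *Consider algorithms that make polynomially many queries and always return a tangent bound. On instances with $f(X)\le b$ and $\tau\le t$, the best worst-case value of $\mathbb E\,m(Y)$ is*
$$(1+o(1))\min\Big\{\frac{\ln n}{2\omega}\,t,\ \ t+b\Big\},$$
*uniformly in $b,t>0$.*

*Proof.* For the upper bound, take the better of Algorithm 1 and $m^+$, and use (3).

For the lower bound, take $f_0$ on $n-1$ elements and write $\alpha=\alpha_{n-1}$. Scale it so that $f_0(X)=b':=\min\{b,\alpha t\}$. Add to $Y$ a new element of additive cost $t-b'/\alpha$. Then $\tau\le t$. Every tangent bound has slope at least this cost on the new element, and restricts to a tangent bound on the old elements. Theorem 3 therefore gives
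$$\mathbb E\,m(Y)\ge\big(1-O(\ln^{-2}n)\big)b'+t-b'/\alpha=(1-o(1))(b'+t).\tag{11}$$
Since $b'+t\ge\min\{\alpha t,t+b\}$, the claim follows. $\square$

Taking $t=b$ gives the factor $2$ stated in the introduction.

There is also a sharp threshold for certifying a fixed candidate with no extra budget. Fix $\varepsilon>0$. If $\tau\le(2\omega-\varepsilon)b/\ln n$, then by Markov's inequality each run of Algorithm 1 gives $m(Y)\le b$ with probability $\Omega(\varepsilon)$. If $t=(2\omega+\varepsilon)b/\ln n$, the first lower bound in (11) exceeds $b$ for large $n$. It then holds on every run, because an always-valid algorithm remains valid when its coins are fixed.

Finally, staircases give an approximate version of the NP-hard membership problem of [7].

**Theorem 5 (Approximate Membership).** *Given a modular $m$ with $m(X)=f(X)$, a deterministic polynomial-time algorithm returns either a set $Z$ with $f(Z)>m(Z)$, or a tangent bound $m'$ with $m'\le(9\log_2n+25)\,m$ on all sets.*

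*Proof.* Test the neighbours of $X$, so that we may assume (2). Let $c$ be the prices of $m$ with respect to any base. Initially, let $A_i$ consist of the elements on its side ($X$ or $\bar X$) with $c_j\le2^i/n$.

Repeat the following step while it applies. Find $i$ and an element $j\notin A_{i-1}$ on the side of $A_{i-1}$, with $c_j\le2^i$, whose insertion would raise $\psi(S_i,T_i)$ by more than $8c_j$. Insert $j$ into $A_{i-1},A_{i+1},\dots$, and record it in a set $D_{i-1}$.

An eligible pair satisfies $c_j\le2^i<2nc_j$. So each $j$ is eligible at no more than $\log_2n+2$ corners, and there are $O(n\log n)$ steps. At the end, test the at most $n+1$ distinct sets $W_i$, and return any violation. Otherwise (5) holds at every corner.

Let $\mu=\sup_ic(A_i)/2^i$. This is finite, since $j\in A_i$ implies $c_j\le2^{i+1}$. Keep the final $A_i$ fixed, and rebuild $A_{i-1}$ in the order in which its elements were inserted. All increments of $\psi$ are nonnegative. By increasing differences, the increment of each $j\in D_{i-1}$ still exceeds $8c_j$. Therefore
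$$8c(D_{i-1})\le\psi(S_i,T_i)\le c(A_{i-1})+c(A_i)\le3\mu\,2^{i-1}.$$
It follows that $c(A_i)\le2^i+\sum_{l\ge0}c(D_{i-2l})\le2^i(1+\mu/2)$. Hence $\mu\le2$ and $\psi(S_i,T_i)\le3\cdot2^i$.

If $c_j>0$, take $i(j)=\lceil\log_2c_j\rceil$, so that the entry fee is at most $6c_j$. If $c_j=0$, start $j$ at a corner containing only elements of price zero, so that $\gamma_j=0$. Let $m'$ be the resulting staircase bound, $z$ its base, and $c'$ the prices of $(m,z)$.

By the stopping rule, each valley charge in $\gamma_j$ is at most $8c_j$. With $K=X\setminus S_i$, each peak charge in $\gamma_j$ is
$$\big[f(j|K\setminus j)-f(j|W_i\setminus j)\big]+\big[z_j-f(j|K\setminus j)\big]\le8c_j+c'_j,$$
because the first bracket is the increment of $\psi$ and $f(j|K\setminus j)\ge p_j$. Thus
$$\gamma_j\le6c_j+(\log_2n+2)(8c_j+c'_j).$$
By (2), the terms of $m'$ other than $\gamma$ are at most $m$. Applying (4) to $c$ and $c'$ completes the proof. $\square$

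A logarithmic factor is necessary here too. Run such a test on an optimal bound for $f_0$, fall back on $m^+$ if that bound is rejected, and apply Theorem 3.

## 6 Examples

We compare the bounds on two families where exact calculation is possible.

### 6.1 Graphic Matroids

Take a cycle with $k+1$ edges and, disjoint from it, $k+1$ parallel edges. Let $f$ be the rank function, so $n=2k+2$. Let $X$ be a spanning forest and $Y=\bar X$. Then $\widehat f_\Theta=\widehat f_\Psi=k+1$.

The function $m(Z)=1+|Z\cap\text{cycle}|$ is a tangent bound with $m(Y)=f(Y)=2$. So the ideal E step has zero divergence, while both Nemhauser bounds lose a factor $n/4$. The three supergradients of [7], and their convex combinations, lose at least as much.

### 6.2 Coverage Costs

The experiments in [3] use coverage functions. If every element covers the same single item, $X=\{1\}$ and $Y=\bar X$, then $\tau=1$ and $\widehat f_\Theta=n-1$.

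By contrast, $\widehat f_\Psi\le2\tau$ for every weighted coverage function. Indeed, (2) gives
$$\widehat f_\Psi-\tau\le\sum_{j\in X\setminus Y}\big[f(j|X\setminus j)-f(j|\Psi\setminus j)\big].$$
The $j$-th term is the weight of the items that $Y$ covers and that, within $X$, only $j$ covers. These sets of items are disjoint, so the sum is at most $f(Y)\le\tau$. For coverage costs, then, the second Nemhauser inequality has a constant guarantee, and the one adopted in [3] does not.

## 7 Conclusions

The best modular upper bound that is exact at a given set can be approximated within $(1+o(1))\ln n/(2\omega)$, and no better with polynomially many queries. One nearly linear batch of queries achieves this ratio.

These results concern a single E step. They give no global ratio for SMCP, which is subject to polynomial hardness [6, 13]. Theorem 3 concerns producing a bound, and does not address estimating the number $\tau$. We do not know whether a deterministic algorithm attains the sharp constant.

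## Appendix A: Proof of Theorem 3

We build a symmetric function $f_0$, and a function $f_1$ that hides one expensive exchange $(S^*,T^*)$. An algorithm that cannot tell them apart must pay for almost every possible exchange.

We may assume $n=2N$, since a dummy element handles odd $n$. Let $|X|=N$ and $Y=\bar X$. Set
$$\epsilon=\frac1{\ln n},\quad\delta=\epsilon^2,\quad k=\lceil\ln^4n\rceil,\quad M'=\frac{\delta N}{18k},\quad M=\delta M',\quad L=\ln(\epsilon M).$$
Then $L=\ln n-O(\ln\ln n)$, and $1\le L\le1/\epsilon$ for large $n$.

Consider functions of two groups of real variables. Call such a function *admissible* if it is nonnegative and nondecreasing, and its increments in each variable are

- nonincreasing in all variables of the same group, including that variable, and
- nondecreasing in all variables of the other group.

Sums of admissible functions are admissible. So is the product of an admissible function of the first group alone with one of the second group alone.

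**Step 1: the ingredients.** Define a symmetric function $\Phi$ on $(0,\infty)^2$ by
$$\Phi(s,t)=\begin{cases}t\,(1+\ln(s/t))&\text{if }t\le\omega s,\\ \omega(s+t)&\text{if }\omega s\le t\le s.\end{cases}$$
Since $\ln(1/\omega)=\omega$, it is continuously differentiable. In terms of $r=t/s$, the derivative $\partial_s\Phi$ equals $r$ on $(0,\omega]$, equals $\omega$ on $[\omega,1/\omega]$, and equals $\ln r$ beyond. It is nondecreasing in $r$, so $\Phi$ is admissible. Moreover,
$$\partial_s\Phi(s,t)\ge(\ln(t/s))^+,\qquad\Phi(s,t)\le\omega(s+t).\tag{12}$$
The second inequality is the tangent inequality at $s=t$.

Define the concave nondecreasing functions
$$h(s)=\min\{s+1/\epsilon,\,M\},\qquad\sigma(s)=\min\{s/M',1\},\qquad R(s)=\int_0^s\Big(1-\frac y{2M}\Big)^+dy\le M.$$

The two groups of variables are $(s,s',\xi)$ and $(t,t',\eta)$, each ranging over $[0,\infty)\times[0,\delta]\times[0,1]$. Write
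$$\bar s=s+s',\qquad\bar t=t+t',\qquad u=\ln(\epsilon h(\bar s)),\qquad v=\ln(\epsilon h(\bar t)),$$
$$w=R(\delta)-\int_{t'}^{\delta}R'(t+y)\,dy .$$
Then $u,v\in[0,L]$ and $w\in[0,\delta]$. Let $H=H_0+H_1+H_2+H_3$, where
$$\begin{aligned}
H_0&=\Phi(h(\bar s),h(\bar t))-2\omega/\epsilon+2\epsilon M'\big(\sigma(\bar s)+\sigma(\bar t)\big),\\
H_1&=(1-\xi)(1-\eta)\min\{u,v\}+\xi(1-\eta)v+(1-\xi)\eta u+\xi\eta L,\\
H_2&=2L\big[\sigma(\bar s)R(\bar t)+\xi(1-\sigma(\bar s))\,w\big],
\end{aligned}$$
and $H_3$ is $H_2$ with the two groups exchanged.

**Step 2: $H$ is admissible.** For $H_0$, this follows from admissibility of $\Phi$, concavity of $h$ and $\sigma$, and $\Phi(1/\epsilon,1/\epsilon)=2\omega/\epsilon$.

For fixed $\xi,\eta$, the function $H_1$ is a nonnegative combination of the admissible functions $\min\{u,v\}$, $u$, $v$ and $L$. It is affine in $\xi$, with slope $(1-\eta)(v-u)^++\eta(L-u)$. This slope is nonnegative, nonincreasing in $\bar s$, and nondecreasing in $\bar t$ and $\eta$. The variable $\eta$ is symmetric.

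Since $R'$ is nonnegative, nonincreasing and convex, $w$ is an admissible function of $(t,t')$. Hence
$$\frac{H_2}{2L}=\big[1-(1-\xi)(1-\sigma(\bar s))\big]\,w+\sigma(\bar s)\big[R(t+\delta)-R(\delta)\big]$$
is a sum of two admissible products. The same applies to $H_3$.

**Step 3: merging $s'$ and $\xi$.** For $x,y\in[0,1]$, let
$$\widetilde H(s,x;t,y)=H\big(s,\min\{x,\delta\},(x-\delta)^+;\ t,\min\{y,\delta\},(y-\delta)^+\big).$$
An increment of $x$ is an increment of $s'$ followed by one of $\xi$. So $\widetilde H$ inherits every admissibility condition, except possibly concavity across $x=\delta$ and $y=\delta$.

By symmetry, it suffices to show that at $(s',\xi)=(\delta,0)$ the left derivative $\partial_{s'}H$ is at least
$$\partial_\xi H=(1-\eta)(v-u)^++\eta(L-u)+2L(1-\sigma(\bar s))\,w.\tag{13}$$
The first two terms vanish if $u=L$. Otherwise $\bar s+1/\epsilon<M$. In that case the $\Phi$-term has $s'$-derivative at least $(v-u)^+$ by (12), and $\partial_{s'}H_3\ge2L\eta R'(\bar s)\ge\eta L$.

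The third term vanishes if $\bar s\ge M'$. Otherwise it is at most $2L\delta\le2\epsilon$, which is the derivative of $2\epsilon M'\sigma(\bar s)$. All other parts of $H$ are nondecreasing in $s'$. Thus $\widetilde H$ is admissible.

**Step 4: the two set functions.** Let $B(s,t)=H(s,0,0;t,0,0)$. We record four facts.

- $H=B(\bar s,\bar t)$ whenever $\xi=\eta=0$.
- $B$ is constant in each variable on $[M',\infty)$.
- $B(s,t)\le(\omega+5\epsilon)(s+t)$. This uses (12), $u\le\epsilon s$ and $2LM/M'\le2\epsilon$.
- $H\le2\omega M+4\epsilon M'+L+4L(M+1)<M'$ for large $n$.

Choose independent uniform $k$-subsets $S^*\subseteq X$ and $T^*\subseteq\bar X$. Define
$$G_0(S,T)=B\Big(\frac{|S|}k,\frac{|T|}k\Big),\qquad G_1(S,T)=\widetilde H\Big(\frac{|S\setminus S^*|}k,\frac{|S\cap S^*|}k;\frac{|T\setminus T^*|}k,\frac{|T\cap T^*|}k\Big).$$
For $l=0,1$, put
$$F_l(X[S,T])=G_l(S,T)+\frac Lk|X\setminus S|,\qquad f_l(Z)=\min_{Z\subseteq Z'\subseteq Z\cup X}F_l(Z').$$

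Complementing $S$ preserves the sign of second differences within $X$, and reverses it between $X$ and $\bar X$. So admissibility makes $F_l$ submodular. Taking the union and intersection of minimizers shows that $f_l$ is submodular.

It is also monotone: adding an element of $X$ shrinks the range of the minimum, and $F_l$ is nondecreasing in the elements of $\bar X$. Finally, lower $f_l(\emptyset)$ to $0$, which preserves both properties.

We have $f_0(X)=f_1(X)=LN/k$. The modular function
$$\frac Lk|X\setminus S|+\frac{\omega+5\epsilon}k|S\cup T|$$
is a tangent bound for $f_0$. Hence $0<f_0(Y)\le\tau\le f_0(X)/\alpha_n$, with $\alpha_n=L/(2\omega+10\epsilon)$.

**Step 5: the planted pair is hidden.** Call $S$ *typical* if $|S\cap S^*|\le\delta k$ or $|S|\ge2M'k$, and define typical $T$ likewise. In the first case $\xi=0$. In the second case $s\ge M'$, so (13) vanishes and $\xi$ may be replaced by $0$. By the first two facts of Step 4, $G_1(S,T)=G_0(S,T)$ when both sets are typical.

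Call $S$ *safe* if $|S\cap S^*|\le\delta k$ or $|S|\ge3M'k$, and define safe $T$ likewise. The value $f_l(X[S,T])$ is a minimum over subsets $S'\subseteq S$. In the first case, every $S'$ is typical. In the second case, a subset with $|S'|<2M'k$ pays more than $LM'>\max H$ extra in the modular term, so it is not a minimizer. Therefore $f_0=f_1$ at $X[S,T]$ whenever $S$ and $T$ are safe.

Fix $S$ with $|S|<3M'k=\delta N/6$, and let $d=\lceil\delta k\rceil$. Then
$$\Pr[S\text{ is not safe}]\le\binom kd\Big(\frac\delta6\Big)^d\le2^{-d}\le2^{-\ln^2n}.$$
The same holds for $T$. Run the algorithm on $f_0$ and on $f_1$ with the same coins. The queries of the first run are independent of $(S^*,T^*)$. By a union bound, the two runs coincide with probability at least $1-1/n$.

**Step 6: the cost of validity.** Write the output on $f_0$ as
$$m(X[S,T])=\frac Lk|X\setminus S|+\gamma(S\cup T),$$
so that $m(Y)=\gamma([n])$. Let $\mathcal E$ be the event that $m$ is tangent for $f_0$. On $\mathcal E$ we have $\gamma\ge0$, because $G_0\ge0$.

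Suppose that $m$ is also tangent for $f_1$. Evaluating at $X[S^*,T^*]$ and using $H\ge\xi\eta L$ gives
$$\gamma(S^*\cup T^*)\ge L\min_{0\le x\le1}\big[(x-\delta)^+(1-\delta)+1-x\big]\ge(1-\delta)^2L .$$
With probability at least $1-2\zeta-1/n$, both runs are valid and they coincide. Since $(S^*,T^*)$ is independent of the run on $f_0$,
$$\frac kN\,\mathbb E\big[m(Y)\mathbf 1_{\mathcal E}\big]=\mathbb E\big[\gamma(S^*\cup T^*)\mathbf 1_{\mathcal E}\big]\ge(1-2\zeta-3\delta)L .$$
As $f_0(X)=LN/k$ and $\delta=\ln^{-2}n$, this proves the theorem. $\square$
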